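# When does sample overlap help? Minimax rates for model-free genetic covariance and genetic correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two traits are often recorded on cohorts that share some individuals. Existing theory for genetic relatedness treats this overlap as a source of bias or as a term in an asymptotic variance. We show that it can change the rate of convergence. Suppose that the two genetic values have Hölder smoothness $\alpha$ and $\beta$ in dimension $d$, the environmental covariance has smoothness $\gamma$, and the density of the predictors is unknown and not assumed smooth. We determine the minimax risk for the genetic covariance, up to a factor $N^{o(1)}$, for all values of these indices, all cohort sizes and every amount of overlap. For cohorts of comparable size and $\alpha+\beta<d/2$, sharing $N^\kappa$ of the $N$ individuals improves the exponent if and only if $\gamma>\alpha+\beta$ and $\kappa>2(\alpha+\beta)/d$. The exponent can nearly double. We also obtain the exponent for the genetic correlation. For binary traits, overlap helps the covariance in the same way but never improves the exponent for the correlation.

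*Keywords:* Genetic covariance; Minimax lower bound; Rough random design; Sample overlap.

## 1 Introduction

A study of the genetic relatedness of two traits has to decide on whom each trait is measured. The same individuals may be used for both, two separate cohorts may be recruited, or the cohorts may share a subset of their members.

Let $Y$ and $Z$ be the traits and $X$ the genetic predictors. The genetic values are $m(X)=E(Y\mid X)$ and $h(X)=E(Z\mid X)$. Write
$$G=\operatorname{var}\{(m(X),h(X))^\top\},\qquad V(x)=\operatorname{var}\{(Y,Z)^\top\mid X=x\}$$
for the genetic and environmental covariance matrices. The genetic covariance and the genetic correlation are
$$I=G_{12},\qquad \rho=G_{12}/(G_{11}G_{22})^{1/2}.$$

In linear models, the effect of overlap on the bias of estimators is well understood (Bulik-Sullivan et al., 2015; Zhao and Zhu, 2022). Wang et al. (2021) allow overlap in regression-based inference. Guo et al. (2023) remove the parametric model and construct root-$N$ estimators of $I$ and $\rho$ under any overlap, provided that both genetic values can be learned faster than $N^{-1/4}$. In their theory, overlap affects only the limiting variance.

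Less is known when the genetic values are harder to learn. Under full overlap, estimating $I$ is equivalent to estimating the expected conditional covariance $E\{V_{12}(X)\}$ (Robins et al., 2008, 2009). Without smoothness of the design density, double cross-fitting estimates it with a remainder of order about $N^{-(\alpha+\beta)/d}$ (Newey and Robins, 2018; McClean et al., 2024). For a single trait with *constant* residual variance, unusually close pairs of design points give a faster rate (Robins et al., 2008; Shen et al., 2020). Dobriban et al. (2026) and Aronow and Lopatto (2026) extended that method to smoothness above one, and the latter proved that the resulting exponent is optimal. These results concern completely observed responses, and a residual covariance that is either unrestricted or constant.

This paper asks whether overlap can change the rate for $I$ and $\rho$, and how much overlap is needed. Both parameters are determined by the laws of $(X,Y)$ and $(X,Z)$, so one might expect joint measurements to affect only constants. The contributions are as follows.

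Firstly, we find the minimax exponent for $I$. It has three regimes: overlap is useless, the number of shared individuals sets the rate, or the smoothness of $V_{12}$ sets the rate. Secondly, we construct a bilinear estimator that attains the exponent. Thirdly, we find the exponent for $\rho$, which can be strictly worse than those of both genetic variances. Fourthly, we treat binary traits. The new part is the dependence on the overlap and on the smoothness of $V$. We claim no priority for the two completely observed endpoints described above.

The lower bound builds on three devices of Aronow and Lopatto (2026): interpolation kernels that separate in the design points, a squared partition of unity, and a reweighting that removes the normalizing constant of the density. We adapt them to two partially observed traits. We then add a second layer to the prior, which hides a smooth change of $V_{12}$ in those regions where the sample happens to contain no close pair.

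Section 2 treats the genetic covariance, Section 3 the genetic correlation and Section 4 binary traits. Section 5 concludes. All proofs are in the Appendix.

## 2 Minimax estimation of genetic covariance

We use the missing-data formulation of Guo et al. (2023). The data are $N$ independent copies of $(X,Y^*,Z^*,T_y,T_z)$, where $Y^*=T_yY$ and $Z^*=T_zZ$. The indicators $(T_y,T_z)$ are independent of $(X,Y,Z)$, and at least one of them equals one. Their law is known and may depend on $N$. The expected cohort sizes and the expected overlap are
$$N_y=N\Pr(T_y=1),\qquad N_z=N\Pr(T_z=1),\qquad N_0=N\Pr(T_y=T_z=1).$$
Thus $N=N_y+N_z-N_0$. We assume that $N_*=N_y\wedge N_z\ge1$.

For $a>0$, let $\|g\|_a$ be the largest of the sup norms of the derivatives of $g$ of order at most $\lceil a\rceil-1$ and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of top order. Let $\|g\|_0=\sup|g|$. Fix $\alpha,\beta>0$, $\gamma\ge0$ and $L\ge10$.

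**Condition 2.1.** $X$ has a density $f$ on $[0,1]^d$ with $1/L\le f\le L$. Also $E(Y^4\mid X)\le L$ and $E(Z^4\mid X)\le L$.

**Condition 2.2.** $\|m\|_\alpha\le L$ and $\|h\|_\beta\le L$.

**Condition 2.3.** $\|V_{12}\|_\gamma\le L$.

Condition 2.3 is no restriction when $\gamma=0$. A constant environmental covariance, the usual assumption in quantitative genetics, satisfies it for every $\gamma$.

For a parameter $\Psi$, let $\mathcal R(\Psi)=\inf_{\hat\Psi}\sup E|\hat\Psi-\Psi|$, the supremum being over all laws that satisfy the conditions in force. All bounds below hold for sufficiently large $N$, with constants that do not depend on $N,N_y,N_z,N_0$.

Put $s=\alpha+\beta$ and $\bar s=(\alpha\wedge1)+(\beta\wedge1)$. With the convention $1/0=\infty$, define
$$\psi(\alpha,\beta,\gamma;N_0)=\min\Big[N^{-s/d},\ \max\Big\{N^{-\frac{\gamma(s+\bar s)}{d(\gamma+\bar s)}},\ \big(N^{s}N_0^{\bar s}\big)^{-\frac1{d+2\bar s}}\Big\}\Big].\tag{2.1}$$
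Equivalently,
$$\psi=N^{-s/d}\{1\wedge(\tau_1\vee\tau_2)\}^{\bar s},\qquad \tau_1=N^{\frac{s-\gamma}{d(\gamma+\bar s)}},\qquad \tau_2=\big(N^{2s/d}/N_0\big)^{\frac1{d+2\bar s}}.\tag{2.2}$$

**Theorem 2.1.** Under Conditions 2.1–2.3, for every $\varepsilon>0$ there is $c>0$ such that
$$\mathcal R(I)\ge c\,\{N_*^{-1/2}+N^{-\varepsilon}\psi(\alpha,\beta,\gamma;N_0)\}.$$
The bound holds even if $(Y,Z)$ is Gaussian given $X$. When $\gamma\ge d/2$, it holds even if the errors are Gaussian and independent of $X$.

We now construct a matching estimator. For an $N\times N$ matrix $A$ that depends only on $\mathbf X=(X_1,\dots,X_N)$, let
$$H(A)=\frac{N^2}{N_yN_z}\sum_{i\ne l}A_{il}Y_i^*Z_l^*+\frac N{N_0}\sum_iA_{ii}Y_i^*Z_i^*,$$
where the second sum is omitted if $A$ has zero diagonal. Then
$$E\{H(A)\mid\mathbf X\}=\sum_{i,l}A_{il}m(X_i)h(X_l)+\sum_iA_{ii}V_{12}(X_i).\tag{2.3}$$
Overlap is what makes a nonzero diagonal available.

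Fix an integer $D_0\ge\max(\alpha,\beta,\gamma)$ and a large power of two $K=K(d,D_0)$. Suppose that a cube is divided into $K^d$ equal subcubes, each carrying a probability measure $\lambda_a$. The *match* of a signed measure $\mu$ on the cube is the combination $\sum_aw_a\lambda_a$ that gives the same integral as $\mu$ to every polynomial of degree at most $D_0$, with $\sum_a w_a^2$ smallest. It exists by Lemma A.2.

Split the indices into four blocks $S_1,\dots,S_4$ by residue modulo 4. Partition $[0,1]^d$ into dyadic *cells* of side $b\asymp(C_1\log N/N)^{1/d}$, where $C_1$ is a large constant. Identify vectors in $\mathbb R^N$ with signed measures on the sample points, and let $e_i$ be the unit vectors.

Let $u$ be supported on the points of $S_1\cup S_2$ in one cell. Define $u'$ as $u$ minus its match, where the $\lambda_a$ are the empirical distributions of the $S_3$ points in the subcubes of that cell. Define $u''$ in the same way from $S_4$. Both vectors annihilate polynomials of degree at most $D_0$, and $u'u''^\top$ has the same diagonal as $uu^\top$.

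Let $\tau=\tau_1\vee\tau_2$. If $\tau\ge1$, take
$$A=|S_1|^{-1}\sum_{i\in S_1}\big(e_ie_i^\top-e_i'e_i''^\top\big).\tag{2.4}$$
This matrix has zero diagonal. It is a version of double cross-fitting.

If $\tau<1$, choose dyadic lengths
$$\delta\in(\tau N^{-1/d}/2,\ \tau N^{-1/d}],\qquad \ell\asymp\{C_2\log N/(N\tau^d)\}^{1/d},$$
with $C_2$ large enough that $\ell\ge Kb$. In each dyadic cube $a$ of side $\ell/K$, select the first pair $(i_a,l_a)\in S_1\times S_2$ whose points lie in a common dyadic cube of side $\delta$. Put $u_a=e_{i_a}-e_{l_a}$. In each dyadic cube of side $\ell$, let $w_a$ be the weights with which the measures $(e_{i_a}+e_{l_a})/2$ match the restriction of $\mathbb P_N=N^{-1}\sum_ie_i$ to that cube. Take
$$A=N^{-1}\mathrm{Id}-\frac12\sum_aw_a\,u_a'u_a''^\top.\tag{2.5}$$
The corrected pair differences follow Dobriban et al. (2026) and Aronow and Lopatto (2026). Here the weights $w_a$ turn the pairs into a quadrature rule for $V_{12}$. The pairs are drawn from all individuals, whichever traits were recorded on them.

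In both cases the estimator is
$$\hat I=H(A)-\Big(N_y^{-1}\sum_iY_i^*\Big)\Big(N_z^{-1}\sum_iZ_i^*\Big).$$
We set $\hat I=0$ if a required pair does not exist. We do the same if, for some block, the number of its points in some subcube of a cell lies outside $[N(b/K)^d/(10L),\ LN(b/K)^d]$.

**Theorem 2.2.** Under Conditions 2.1–2.3, there is $C<\infty$ such that
$$E|\hat I-I|\le C\{N_*^{-1/2}+(\log N)^C\psi(\alpha,\beta,\gamma;N_0)\}.$$

**Remark 2.1.** Suppose that $N_y\asymp N_z$, $N_0\asymp N^\kappa$ and $s<d/2$. The two theorems give $\mathcal R(I)=N^{-r+o(1)}$ with
$$r=\max\Big[\frac sd,\ \min\Big\{\frac{\gamma(s+\bar s)}{d(\gamma+\bar s)},\ \frac{s+\kappa\bar s}{d+2\bar s}\Big\}\Big].$$
Disjoint cohorts give $r=s/d$. Overlap improves on this exactly when
$$\gamma>\alpha+\beta\qquad\text{and}\qquad\kappa>2(\alpha+\beta)/d.$$
The exponent then grows linearly in $\kappa$ until $\kappa$ reaches
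$$\kappa^*=\frac{2s}d+\frac{(d+2\bar s)(\gamma-s)}{d(\gamma+\bar s)}.$$
If $\gamma<d/2$, then $\kappa^*<1$, so a vanishing fraction of shared individuals gives the exponent of full overlap. If $\alpha,\beta\le1$ and $\gamma\ge d/2$, full overlap raises the exponent from $s/d$ to $2s/(d+2s)$.

**Example 2.1.** For $d=20$ and $\alpha=\beta=1$, the exponent $r$ is as follows.

| | $\kappa\le0.2$ | $\kappa=0.5$ | $\kappa=0.8$ | $\kappa=1$ |
|---|---|---|---|---|
| $\gamma\le2$ | 1/10 | 1/10 | 1/10 | 1/10 |
| $\gamma=6$ | 1/10 | 1/8 | 3/20 | 3/20 |
| $\gamma\ge10$ | 1/10 | 1/8 | 3/20 | 1/6 |

For comparison, the product of the two optimal regression errors, which is the usual remainder bound for influence-function estimators, has exponent $1/11$.

**Remark 2.2.** Overlap does not enlarge the range in which the parametric exponent is attainable. The last term in (2.1) is a weighted geometric mean of $N^{-s/d}$ and $N_0^{-1/2}\ge N_*^{-1/2}$. Hence, if $N^{-s/d}$ exceeds $N_*^{-1/2}$ by a power of $N$, so does $\psi$.

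## 3 Minimax estimation of genetic correlation

The correlation also involves the two genetic variances. Fix $\gamma_1,\gamma_2\ge0$ and $0<g_0\le10^{-3}$.

**Condition 3.1.** $\|V_{11}\|_{\gamma_1}\le L$ and $\|V_{22}\|_{\gamma_2}\le L$.

**Condition 3.2.** $G_{11}\wedge G_{22}\ge g_0$ and $N_*\ge N/L$.

Applying the estimator of Section 2 to $(Y,Y)$ and to $(Z,Z)$ gives $\hat G_{11}$ and $\hat G_{22}$. Define
$$\hat\rho=\hat I\big/\{(\hat G_{11}\vee g_0)(\hat G_{22}\vee g_0)\}^{1/2},$$
$$\psi_\rho=\psi(\alpha,\beta,\gamma;N_0)+\psi(\alpha,\alpha,\gamma_1;N)+\psi(\beta,\beta,\gamma_2;N).$$

**Theorem 3.1.** Under Conditions 2.1–2.3, 3.1 and 3.2, for every $\varepsilon>0$ there are $c,C>0$ such that
$$c(N^{-1/2}+N^{-\varepsilon}\psi_\rho)\le\mathcal R(\rho)\le C\{N^{-1/2}+(\log N)^C\psi_\rho\}.$$
The upper bound is attained by $\hat\rho$. The same bounds hold for $G_{11}$ and $G_{22}$ with $\psi_\rho$ replaced by its second and third term, respectively.

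**Remark 3.1.** Let $\alpha=\beta<d/4$, let the errors be Gaussian and independent of $X$, and let $N_0\asymp N^\kappa$. By Proposition A.1, the bounds with $\gamma=\gamma_1=\gamma_2=d/2$ hold in this submodel. Each genetic variance has exponent $(s+\bar s)/(d+2\bar s)$. The correlation has exponent $\max\{s/d,(s+\kappa\bar s)/(d+2\bar s)\}$, which is strictly smaller unless $\kappa=1$.

For $\alpha>1$, the first exponent is the value $2(\alpha+1)/(d+4)$ of Aronow and Lopatto (2026). Their lower bound has a sharper subpolynomial factor, but it uses error laws that vary with $X$.

## 4 Binary traits

For a binary trait, the conditional variance is a function of the genetic value, and the two measures of relatedness behave differently.

**Theorem 4.1.** Restrict the model to $Y,Z\in\{-1,1\}$, and assume Conditions 2.1–2.3.

(a) The displayed bounds of Theorems 2.1 and 2.2 remain valid.

(b) Under Condition 3.2 as well, for every $N_0$ and every $\gamma$,
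$$\mathcal R(\rho)=N^{-\min\{1/2,\ 2(\alpha\wedge\beta)/d\}+o(1)}.$$

In (b), the variance of the less smooth genetic value determines the rate, and recording the other trait on the same individuals does not improve its exponent.

## 5 Conclusions and discussions

Overlap gives access to the environmental covariance. When that function is smoother than the two genetic values combined, the access improves the rate for the genetic covariance by a power of $N$. Formula (2.1) gives the gain for every amount of overlap.

The upper and lower bounds differ by a factor $N^{o(1)}$, which we have not determined. The estimator uses the smoothness indices, and the predictors are continuous and of fixed dimension. Adaptation, confidence intervals, and the covariances with nonlinear links studied by Guo et al. (2023) are not treated here.

## Appendix

*Notation:* We write $a\lesssim b$ for $a\le Cb$. Constants, and the terms $O$, $o$, $O_p$ and $o_p$, are uniform in the law of $(T_y,T_z)$. For a signed measure $\mu$, $|\mu|$ is its variation measure and $\|\mu\|$ is the total mass of $|\mu|$. Put $(\alpha_1,\alpha_2)=(\alpha,\beta)$.

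### Proof of Theorem 2.1

We prove a statement that also covers Sections 3 and 4. Fix $j,k\in\{1,2\}$ and let $\Gamma=e_je_k^\top+e_ke_j^\top$, where $e_1,e_2$ now denote the unit vectors of $\mathbb R^2$. For $\mu\in[-1/3,1/3]^2$ and $|v|\le1/10$, let $\varphi(\cdot\,;\mu,v)$ be one of two families.

- The Gaussian family is the density of $N(\mu,\mathrm{Id}+v\Gamma)$.
- The binary family is $\{(1+y\mu_1)(1+z\mu_2)+yzv\,\mathbb I(j\ne k)\}/4$ on $\{-1,1\}^2$.

Both have mean $\mu$, and the covariance of the two coordinates is $v\,\mathbb I(j\ne k)$. Both families, and their one-dimensional margins, satisfy
$$\partial_v\varphi=\partial_{\mu_j}\partial_{\mu_k}\varphi.\tag{A1}$$
Their $\mu$-derivatives of any fixed order have bounded $L^1$ norm. The score $\partial_v\log\varphi$ has mean zero and bounded variance.

Call an individual *informative* if the law of its recorded responses depends on $v$, and let $N'$ be the expected number of such individuals. If $j\ne k$, then $N'=N_0$. If $j=k$, then $N'$ is the expected size of cohort $j$ in the Gaussian family, and $N'=0$ in the binary family.

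**Proposition A.1.** Fix $\gamma'\ge0$ and one of the two families. Consider the laws with conditional distribution $\varphi\{\cdot\,;(m(x),h(x)),v(x)\}$ that satisfy Conditions 2.1 and 2.2, $\|v\|_{\gamma'}\le1$ and $G_{11}\wedge G_{22}\ge10^{-3}$. For $\Psi=G_{jk}$ or $\Psi=\rho$, and every $\varepsilon_0>0$, the minimax risk over these laws is
$$\gtrsim N^{-1/2}+N^{-\varepsilon_0}\psi(\alpha_j,\alpha_k,\gamma';N').$$
For $\Psi=I$, the first term may be replaced by $N_*^{-1/2}$. If $\gamma'\ge d/2$, constant functions $v$ suffice.

Theorem 2.1 is the Gaussian case with $(j,k)=(1,2)$ and $\gamma'=\gamma$. To prove the proposition we need a local lemma. For $\alpha=\beta>1$, its interpolation step is a variant of the fixed-order construction of Aronow and Lopatto (2026). Let $U=[-1,1)^d$.

**Lemma A.1.** Fix $\alpha,\beta>0$, an integer $M\ge2$ and $\eta\in(0,1)$. Let $\tau=2^{-R}$ with $R\ge0$ an integer. There exist:

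- a symmetric function $\chi:\bigcup_{n=0}^MU^n\to\{0,1\}$ that vanishes for $n\le1$;
- a countably supported signed measure $\zeta$ on Borel functions $g:U\to[1-\eta,1+\eta]$;
- a countably supported signed measure $\nu$ on triples $(g,p,q)$, with $g$ as above, $\|p\|_\alpha\le1$ and $\|q\|_\beta\le1$.

For $0\le n\le M$, $u\in U^n$ and $i,l\le n$, they satisfy
$$\int\prod_{a=1}^ng(u_a)\,d\zeta=\chi(u),\qquad \int p(u_i)q(u_l)\prod_{a=1}^ng(u_a)\,d\nu=\mathbb I(i=l)\{1-\chi(u)\}.$$
With $C$ independent of $R$,
$$\int_{U^n}\chi\le C(R+1)^C\tau^d,\qquad\|\zeta\|\le C(R+1)^C,\qquad\|\nu\|\le C(R+1)^C\tau^{-\bar s}.$$

*Proof.* Say that a function of $(u,x,x')\in U^n\times U\times U$ has *cost* at most $\Lambda$ if it equals a countable sum
$$\sum_\iota c_\iota\,p_\iota(x)q_\iota(x')\prod_{a=1}^ng_{\iota a}(u_a),$$
with $\sum|c_\iota|\le\Lambda$, $|g_{\iota a}|\le1$, $\|p_\iota\|_\alpha\le1$ and $\|q_\iota\|_\beta\le1$. Costs add under sums. They multiply, up to a constant, under products.

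*The function $\chi$.* For $y,y'\in U$, put $z_r(y)=\lfloor2^ry\rfloor$ and $\mathrm{adj}_r(y,y')=\mathbb I\{|z_r(y)-z_r(y')|_\infty\le1\}$. This indicator equals one at $r=0$ and is nonincreasing in $r$. Let $r(y,y')\le\infty$ be the supremum of the $r$ at which it equals one. If $r(y,y')=r<\infty$, then $1/2\le2^r|y-y'|_\infty\le2$. With independent random signs $\varsigma_z$,
$$\mathrm{adj}_r(y,y')=\sum_{e\in\{-1,0,1\}^d}E\{\varsigma_{z_r(y)}\varsigma_{z_r(y')+e}\}.$$
Hence $\mathbb I\{r(y,y')=r\}=\mathrm{adj}_r-\mathrm{adj}_{r+1}$ has cost at most $2\cdot3^d$.

Set $\chi(u)=1$ if $\sum_{l\ne i}r(u_i,u_l)>R$ for some $i$, and $\chi(u)=0$ otherwise. If $\chi(u)=1$, there are an index $i$ and integers $r_l\ge0$ with sum $R$ such that $|u_l-u_i|_\infty\le2^{1-r_l}$ for all $l\ne i$. Summing over these choices gives the volume bound.

The function $1-\chi$ is a sum, over at most $(R+1)^{M^2}$ arrays $(r_{il})$, of the products $\prod_{i<l}\mathbb I\{r(u_i,u_l)=r_{il}\}$. Thus $\chi$ has cost at most $C(R+1)^C$.

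*Interpolation.* We construct $F_r^\alpha(y,y';x)$, of cost at most $C2^{r(\alpha\wedge1)}$, that equals one at $x=y$ and zero at $x=y'$ whenever $r(y,y')=r$.

For $\alpha\le1$, take a smooth $\vartheta$ equal to one on $[0,1]^d$ and supported in $(-1,2)^d$. Put
$$F_r^\alpha=\vartheta\{2^{r+1}x-z_{r+1}(y)\}=E\Big\{\varsigma_{z_{r+1}(y)}\sum_z\varsigma_z\vartheta(2^{r+1}x-z)\Big\}.$$
The inner sum has $\alpha$-norm at most $C2^{r\alpha}$, which gives the cost bound.

For $\alpha>1$, take a smooth $2\pi$-periodic map $\Theta:\mathbb R^d\to\mathbb R^d$ with $\Theta(w)=w/|w|^2$ for $1/2\le|w|_\infty\le2$. Put
$$F_r^\alpha=2^r\langle x-y',\ \Theta\{2^r(y-y')\}\rangle.$$
The Fourier series of $\Theta$ converges absolutely and separates $y$ from $y'$, so the cost is at most $C2^r$.

Define $F_r^\beta$ in the same way. Let $K_n=0$ when $\chi(u)=1$, and otherwise let
$$K_n(u;x,x')=\sum_{i=1}^n\prod_{l\ne i}F^\alpha_{r(u_i,u_l)}(u_i,u_l;x)\,F^\beta_{r(u_i,u_l)}(u_i,u_l;x').$$
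This function is symmetric in $u$, and $K_n(u;u_i,u_l)=\mathbb I(i=l)\{1-\chi(u)\}$. Expand it over the arrays $(r_{il})$. Every row of such an array has sum at most $R$, so $K_n$ has cost at most $C(R+1)^C2^{R\bar s}$.

*Passing to a single function $g$.* Fix $1\le n\le M$. Since $\chi$ and $K_n$ are symmetric, each product $\prod_ag_a(u_a)$ in their expansions may be replaced by $(n!)^{-1}\sum_\pi\prod_ag_{\pi(a)}(u_a)$, the sum being over permutations.

Put $g_t=t_0+\sum_{a=1}^nt_ag_a$. For $0\le n'\le M$, consider the coefficient of the monomial $t_0^0t_1\cdots t_n$ in $\prod_{a=1}^{n'}g_t(u_a)$. It equals $\sum_\pi\prod_ag_{\pi(a)}(u_a)$ if $n'=n$, and zero otherwise.

On polynomials of degree at most $M$, this coefficient is a fixed finite linear combination of evaluations in the open set $|t_0-1|+\sum_{a\ge1}|t_a|<\eta$. On that set, $|g_t-1|\le\eta$. Substituting this combination into the expansions of $\chi$ and $K_n$, and summing over $n$, gives $\zeta$ and $\nu$. ∎

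*Proof of Proposition A.1.* Let $\mu_0(x)=(m_0(x),h_0(x))^\top=(x_1/4,\ x_1^2/4)^\top$. Under the uniform density these genetic values have $G_{11}=G_{12}=1/192$, $G_{22}=1/180$ and $\rho^2=15/16$.

**Step 0: the parametric term.** Take $f=1$ and $v=0$, and replace $m_0$ by $m_0+ah_0$ with $a=cN_y^{-1/2}$. The Kullback–Leibler divergence of the sample is $O(c^2)$. Each of $I$, $G_{11}$ and $\rho$ changes by an amount of order $a$. The same argument applies to the second trait. Le Cam's two-point bound gives the parametric terms.

**Step 1: scales.** Compute $s,\bar s,\tau_1,\tau_2$ from $(\alpha_j,\alpha_k,\gamma';N')$. Let $\tau$ be the largest number $2^{-R}$, $R\ge0$, that does not exceed $\tau_2$ (Case A) or $\tau_1$ (Case B). By (2.2), it suffices to prove the lower bound $N^{-\varepsilon_0}N^{-s/d}\tau^{\bar s}$ in each case. If $\gamma'\ge d/2$, then $\tau_1\le\tau_2$, so only Case A is needed.

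We have $R\lesssim\log N$, and
$$N^{-s/d}\tau^{\bar s}(N'\tau^d)^{1/2}\le1\ \text{ in Case A},\qquad N^{-s/d}\tau^{\bar s}\le(N\tau^d)^{-\gamma'/d}\ \text{ in Case B}.\tag{A2}$$
In Case B we also have $N\tau^d\gtrsim N^{c_0}$, where $c_0=1\wedge\{(s+\bar s)/(\gamma'+\bar s)\}$. By Step 0 we may assume that $N^{-s/d}\tau^{\bar s}\ge N^{\varepsilon_0-1/2}$.

Choose $0<\varepsilon<c_0/2$ with $(3+s/d)\varepsilon\le\varepsilon_0/2$. Then choose integers
$$M\ge4/\varepsilon,\qquad M'=2^dM,\qquad J\ge10M'/\varepsilon,\qquad D\ge2+5d/(\alpha_1\wedge\alpha_2).$$
Finally choose $\eta>0$ small, depending on $J$. Apply Lemma A.1 with smoothness indices $(\alpha_j,\alpha_k)$.

Let $b$ and $\ell$ be reciprocals of integers with $b^d\asymp N^{-1-\varepsilon}$. Take $\ell=1$ in Case A and $\ell^d\asymp(N\tau^d)^{-1}$ in Case B. The *small windows* are $Q=b(z+U)$ for $z\in\{0,\dots,1/b\}^d$. The *large windows* $B$ are defined in the same way from $\ell$.

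Take a smooth $\phi$, compactly supported in the interior of $U$, with $\sum_{z\in\mathbb Z^d}\phi^2(x-z)=1$. Let $\phi_Q$ and $\phi_B$ be its rescalings to the windows. For each intersecting pair $w=(B,Q)$, put $\phi_w=\phi_B\phi_Q$. Then $\sum_w\phi_w^2=1$ on $[0,1]^d$. Each $Q$ occurs in $O(1)$ pairs, and there are $O(N^2)$ pairs.

**Step 2: two priors.** A *move* is a pair $(g,\Delta)$, where $g$ is a positive function and $\Delta$ is an $\mathbb R^2$-valued function on $[0,1]^d$. Moves compose by $(g,\Delta)(g',\Delta')=(gg',\Delta+\Delta')$. This defines a commutative convolution of measures on moves. Write
$$\exp_J(\mu)=\sum_{n=0}^J\mu^{*n}/n!.$$

Let $\mathsf k$ be an odd, finitely supported signed measure on $[-1,1]$ with $\int a^n\,\mathsf k(da)=\mathbb I(n=1)$ for $0\le n\le D$. It is obtained by solving a Vandermonde system and taking the odd part. Put
$$\lambda=N^{-2\varepsilon}\tau^{\bar s},\qquad\theta=\lambda\eta^2b^s\asymp N^{-(2+s/d)\varepsilon}N^{-s/d}\tau^{\bar s}.$$
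Let $\nu_w$ and $\bar\nu_w$ be the images of $\lambda\,\nu\otimes\mathsf k\otimes\mathsf k$ and of its variation measure under
$$(g,p,q,a,a')\mapsto\big(g^Q,\ \eta\phi_w\{ab^{\alpha_j}p^Qe_j+a'b^{\alpha_k}q^Qe_k\}\big).$$
The superscript denotes rescaling to $Q$, and $g^Q=1$ outside $Q$. We have $\|\bar\nu_w\|\le N^{-\varepsilon}$ for large $N$. For $|t|\le1$, the measure
$$\Pi_{w,t}=\exp_J(\bar\nu_w+t\nu_w)$$
is positive. Its $g$-marginal does not depend on $t$, because $\mathsf k$ has total mass zero.

Case B needs a second layer. Put $\lambda'=N^{-\varepsilon/M'}$. Let $\zeta_w$ and $\bar\zeta_w$ be the images of $\lambda'\zeta$ and $\lambda'|\zeta|$ under $g\mapsto(g^Q,0)$. Then $\|\bar\zeta_w\|\le N^{-\varepsilon/(2M')}$ for large $N$. Define the positive measures
$$\Xi_{w,a}=\exp_J\{\bar\zeta_w+(a/M')\zeta_w\},\qquad a=0,\dots,M'.$$
With $y_n=\exp(\lambda'n/M')$, define coefficients $\mathsf c_a$ by
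$$\sum_{a=0}^{M'}\mathsf c_ay^a=\prod_{n=1}^{M'}\frac{y-y_n}{1-y_n}.\tag{A3}$$
Then $W=\sum_a|\mathsf c_a|$ satisfies $1\le W\lesssim(\lambda')^{-M'}=N^\varepsilon$. This polynomial will single out the event that a count is zero, in the spirit of lower bounds for unseen species (Wu and Yang, 2019).

For each sign $\pm$, form a finite positive measure as follows.

1. In Case A, put $\sigma_B=1$ for every $B$, and $W=1$. In Case B, choose for each $B$ an index $a_B$ with weight $|\mathsf c_{a_B}|$, and put $\sigma_B=\operatorname{sign}(\mathsf c_{a_B})$.
2. Put $t_B=\pm\sigma_B$. For each $w=(B,Q)$, choose a move from $\Pi_{w,t_B}$, and call its second component $\Delta_w$. In Case B, also choose a move from $\Xi_{w,a_B}$. The weights of all choices are multiplied.
3. Compose all the chosen moves into one move $(g,\Delta)$.

Reweight this measure by $(\int g)^N$ and normalize it. The prior with sign $\pm$ is the resulting law of
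$$f=g\Big/\!\int g,\qquad(m,h)^\top=\mu_0+\Delta,\qquad v=-\theta\sum_Bt_B\phi_B^2.$$

Each point is affected by $O(J)$ elementary moves. For small $\eta$, therefore, $1/2\le f\le2$ and Condition 2.2 holds. Also $\sup|\Delta|=o(1)$. Since $m_0$ and $h_0$ are both increasing in $x_1$,
$$G_{11}\wedge G_{22}\ge1/384-o(1),\qquad G_{12}\ge1/768-o(1).$$
In Case A, $v$ is a constant tending to zero. In Case B, $\|v\|_{\gamma'}\lesssim\theta\ell^{-\gamma'}=o(1)$ by (A2). The conditional fourth moments are below 10. Thus both priors are supported on the model.

The reweighting cancels the denominator of $\prod_if(X_i)$. Hence the joint law of the choices and $\mathbf X$ is proportional to the measure in 1–3 times $\prod_ig(X_i)\,d\mathbf X$. In particular, $(\sigma,f,\mathbf X)$ has the same law under both priors.

**Step 3: the design points.** Given $f$, the points are independent with density at most 2. The probability that some small window contains more than $M$ points is
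$$\lesssim b^{-d}(Nb^d)^{M+1}\lesssim N^{1-\varepsilon M}=o(1).$$
Call $Q$ *crowded*, and put $\chi_Q=1$, if it contains at most $M$ points and their rescaled configuration has $\chi=1$. Otherwise put $\chi_Q=0$.

Take a union bound over disjoint sets of indices. It shows that any $n$ given disjoint small windows are all crowded with probability at most $p_0^n$, where
$$p_0=\sum_{a=2}^M(2Nb^d)^a\int_{U^a}\chi\le N^{1-\varepsilon/2}b^d\tau^d$$
for large $N$. Consequently
$$E\sum_Q\chi_Q\lesssim N^{1-\varepsilon/2}\tau^d.\tag{A4}$$

In Case B, let $n_B$ be the number of crowded windows that meet $B$. A large window meets $O\{(\ell/b)^d\}$ small ones, so $En_B\lesssim N^{-\varepsilon/2}$. Small windows whose indices $z$ agree modulo 2 are disjoint. Hence $n_B>M'$ requires $M+1$ disjoint crowded windows, which has probability $\lesssim N^{-\varepsilon(M+1)/2}\le N^{-2}$. There are $O(N)$ large windows.

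With probability tending to one, therefore, every small window contains at most $M$ points and, in Case B, every $n_B\le M'$. All conditional statements below refer to such an $\mathbf X$.

**Step 4: the responses given the design.** For a measure $\mu$ on moves, let $\mu^{\mathbf X}$ be the $\Delta$-marginal of $\prod_ig(X_i)\,\mu$. This operation commutes with convolution. Given $\mathbf X$ and $\sigma$, the $\Delta_w$ are therefore independent with laws $\Lambda_{w,t_B}$, where
$$\Lambda_{w,t}=\Pi_{w,t}^{\mathbf X}/\|\Pi_{w,t}^{\mathbf X}\|.$$
The denominator is at least one and does not depend on $t$. Differentiating the truncated exponential, and using $\|\bar\nu_w^{\mathbf X}\|\le2^MN^{-\varepsilon}$, gives
$$\|\partial_t\Lambda_{w,t}-\nu_w^{\mathbf X}*\Lambda_{w,t}\|\lesssim N^{-\varepsilon(J+1)}\le N^{-5}.\tag{A5}$$
All the measures here are supported on sums of at most $J+1$ elementary moves, so all means stay in $[-1/3,1/3]^2$.

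Let $F$ be a function of the mean vectors $(\mu_i)_{i\le N}$ with bounded derivatives of order $D+1$. It may take values in a Banach space. Write $\partial_{ij}$ for the derivative in coordinate $j$ of $\mu_i$.

Expand $F$ along an elementary move to order $D$ in $(a,a')$. Integration against $\mathsf k\otimes\mathsf k$ retains only the coefficient of $aa'$, which is
$$\eta^2b^s\sum_{i,l}(\phi_wp^Q)(X_i)\,(\phi_wq^Q)(X_l)\,\partial_{ij}\partial_{lk}F.$$
At most $M$ points are moved, so the Taylor remainder is $O\{b^{(D+1)(\alpha_1\wedge\alpha_2)}\}=O(N^{-5})$. Lemma A.1 now gives
$$\int F(\mu+\Delta)\,\nu_w^{\mathbf X}(d\Delta)=\theta(1-\chi_Q)\sum_i\phi_w^2(X_i)\,\partial_{ij}\partial_{ik}F(\mu)+O(N^{-5}).\tag{A6}$$

Condition also on the indicators. Let $\Phi$ be the product density of the recorded responses, regarded as an $L^1$-valued function of $(\mu_i,v_i)_{i\le N}$. For any $t=(t_B)$ with $|t_B|\le1$, let $P_t=E\Phi$, where $\Delta_w\sim\Lambda_{w,t_B}$ independently and $v=-\theta\sum_Bt_B\phi_B^2$.

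Differentiate $P_t$ along the segment from $t'$ to $t$. By (A5), (A6) and (A1), the change of the laws $\Lambda_{w,t_B}$ contributes
$$\theta\sum_w(t_B-t_B')(1-\chi_Q)\sum_i\phi_w^2(X_i)\,E(\partial_{v_i}\Phi)+O(N^{-3})$$
in $L^1$. The change of $v$ contributes the same sum with $-1$ in place of $1-\chi_Q$. Only crowded windows remain.

Under $\Phi$, the scores $\partial_{v_i}\log\Phi$ are independent and centred, have bounded variance, and vanish for uninformative individuals. The Cauchy–Schwarz inequality yields
$$\|P_t-P_{t'}\|_1\lesssim\theta\Big[\sum_{i\text{ informative}}\Big\{\sum_w(t_B-t_B')\chi_Q\phi_w^2(X_i)\Big\}^2\Big]^{1/2}+N^{-3}.\tag{A7}$$

**Step 5: the two priors cannot be distinguished.** In Case A, apply (A7) with $t\equiv1$ and $t'\equiv-1$. The inner sum is at most 2, and it is nonzero for at most $M\sum_Q\chi_Q$ individuals. Each is informative with probability $N'/N$, independently of $\mathbf X$. By (A4), the expected conditional distance is $\lesssim\theta(N'\tau^d)^{1/2}+N^{-3}$. This is $o(1)$ by (A2).

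In Case B, the $a_B$ are independent given $\mathbf X$, with
$$\Pr(a_B=a\mid\mathbf X)\propto|\mathsf c_a|\prod_{w=(B,Q)}\ \sum_{n=0}^J\frac{(\|\bar\zeta_w^{\mathbf X}\|+\lambda'\chi_Qa/M')^n}{n!}.$$
The factors with $\chi_Q=0$ do not depend on $a$. Each of the other $n_B$ factors equals the full exponential up to a relative error $O(N^{-5})$. The probability is thus proportional to $|\mathsf c_a|\,y_{n_B}^a\{1+O(N^{-5})\}$, with no error when $n_B=0$. By (A3),
$$E(\sigma_B\mid\mathbf X)=\begin{cases}1/W,&n_B=0,\\O(N^{-5}),&1\le n_B\le M'.\end{cases}\tag{A8}$$

Let $\sigma^\circ$ be $\sigma$ with the coordinates having $n_B=0$ set to zero. By (A7), $\|P_{\pm\sigma}-P_{\pm\sigma^\circ}\|_1\lesssim N^{-3}$. By (A8), the conditional laws of $\sigma^\circ$ and $-\sigma^\circ$ are within $O(N^{-4})$ in total variation. The two conditional laws of the responses are therefore within $O(N^{-3})$.

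The design points and indicators have the same law under both priors. In both cases, then, the total variation distance between the two laws of the data tends to zero.

**Step 6: the two priors separate the target.** The matrix $G$ is within $O_p(N^{-1/2})$ of the covariance matrix of $\mu_0+\Delta$ under $\mathbb P_N$.

Condition on $\mathbf X$ and $\sigma$. Each $\Delta_w$ is symmetric about zero, because $\mathsf k\otimes\mathsf k$ and its variation measure are invariant under $(a,a')\mapsto(-a,-a')$. Each $\Delta_w$ affects at most $M$ sample points, and only $O(N)$ of them affect any. By the Efron–Stein inequality, the entries of $\mathbb P_N\Delta$, $\mathbb P_N(\mu_0\Delta^\top)$ and $\mathbb P_N(\Delta\Delta^\top)$ have conditional variance $O(1/N)$. The first two have mean zero.

For the third, apply (A5) and (A6) to $F=\mathbb P_N(\Delta\Delta^\top)$, for which $\partial_{ij}\partial_{ik}F=\Gamma/N$. Its conditional mean is its mean at $t=0$ plus $\theta\sum_Bt_B\omega_B\Gamma+O(N^{-3})$, where
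$$\omega_B=\sum_Q(1-\chi_Q)\,\mathbb P_N(\phi_B^2\phi_Q^2).$$
There is therefore a matrix $G_0(\mathbf X)$, common to both priors, such that
$$G=G_0(\mathbf X)\pm\theta\,\Omega\,\Gamma+O_p(N^{-1/2}),\qquad\Omega=\sum_B\sigma_B\omega_B.$$

We claim that $W\Omega\to1$ in probability. In Case A, $0\le1-\Omega\le M\sum_Q\chi_Q/N=o_p(1)$ by (A4).

In Case B, $0\le\omega_B\le\mathbb P_N(B)$ and $E\sum_B\mathbb P_N(B)^2\lesssim\ell^d$. Since $\ell^d\lesssim N^{-c_0}$ and $\varepsilon<c_0/2$, we get $\operatorname{var}(W\Omega\mid\mathbf X)=o_p(1)$. If $n_B=0$, then $\omega_B=\mathbb P_N\phi_B^2$. Hence (A8) and the Cauchy–Schwarz inequality give
$$|E(W\Omega\mid\mathbf X)-1|\le\Big(\sum_Bn_B\Big)^{1/2}\Big\{\sum_B\mathbb P_N(B)^2\Big\}^{1/2}+o(1)=O_p(N^{-\varepsilon/4})+o(1).$$
This proves the claim.

Put $\theta'=\theta/W$. By Step 1,
$$\theta'\gtrsim N^{-\varepsilon_0/2}N^{-s/d}\tau^{\bar s}\ge N^{(\varepsilon_0-1)/2}.$$
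Thus $G=G_0(\mathbf X)\pm\theta'\Gamma+o_p(\theta')$.

The entries of $G$ stay in a compact subset of $(0,\infty)$. On such a set, the derivative of $\Psi$ in the direction $\Gamma$ has a fixed sign and is bounded away from zero. With probability tending to one, therefore, $|\Psi(G)-\Psi\{G_0(\mathbf X)\}|\ge c\theta'$, and the sign of this difference identifies the prior.

Given any estimator $\hat\Psi$, use the sign of $\hat\Psi-\Psi\{G_0(\mathbf X)\}$ as a test. By Step 5, under one of the priors this test errs with probability at least $1/2-o(1)$. Under that prior, $E|\hat\Psi-\Psi|\gtrsim\theta'$. ∎

### Proof of Theorem 2.2

**Lemma A.2.** If $K=K(d,D_0)$ is large enough, the match of $\mu$ exists. Its weights satisfy $\sum_a|w_a|\lesssim\sup_P|\int P\,d\mu|$, where $P$ ranges over the polynomials of degree at most $D_0$ that are bounded by one on the cube.

*Proof.* Rescale to the unit cube. By equivalence of norms in finite dimension,
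$$|P(x)-P(x')|\le C|x-x'|\sup|P|.\tag{A9}$$
For large $K$, it follows that $P$ has constant sign and $|P|\ge\sup|P|/2$ on a subcube whose closure contains a maximizer of $|P|$. Hence $\sup|P|\le2\max_a|\int P\,d\lambda_a|$. The Hahn–Banach theorem gives matching weights whose absolute sum is at most twice the stated supremum. The weights of least Euclidean norm lose at most a factor $K^{d/2}$. ∎

*The exceptional event.* By Chernoff's inequality, the requirement on the counts fails with probability $O(1/N)$ if $C_1$ is large.

Now let $\tau<1$. Then $N\tau^d\ge N^{(s+\bar s)/(\gamma+\bar s)}$, so $\ell\le1$ for large $N$. Since $N\delta^d\le1$, a dyadic cube of side $\delta$ contains points of both $S_1$ and $S_2$ with probability $\gtrsim(N\delta^d)^2$.

Multinomial counts are negatively associated. This property is preserved under independent unions and under increasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). The probability that a given cube of side $\ell/K$ contains no suitable pair is thus at most the product of the separate failure probabilities, which is at most $\exp(-cN^2\delta^d\ell^d)$. For large $C_2$ this is at most $N^{-2}$, and there are $O(N)$ such cubes.

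The exceptional event therefore contributes $O(1/N)$ to the risk. From now on, condition on an $\mathbf X$ outside it.

*The corrected vectors.* By Lemma A.2, the match of $e_i$ has entries $O\{1/(Nb^d)\}$. By Lemma A.2 and (A9), the match of $u_a$ has total variation $O(\delta/b)$.

Subtract from $m$ its Taylor polynomial in the cell. The remainder is $O(b^\alpha)$. Its increment over a distance $O(\delta)$ is $O\{b^\alpha(\delta/b)^{\alpha\wedge1}\}$. Writing $\mathbf m=(m(X_i))_{i\le N}$, we obtain
$$|e_i'^\top\mathbf m|\lesssim b^\alpha,\qquad|u_a'^\top\mathbf m|\lesssim b^\alpha(\delta/b)^{\alpha\wedge1}.\tag{A10}$$
The same bounds hold for $e_i''$, $u_a''$ and $h$, with $\beta$ in place of $\alpha$.

*The variance.* Suppose that $\sum_{i,l}|A_{il}|\lesssim1$ and that all absolute row and column sums of $A$ are at most $a_0$. Then $\sum_{i,l}A_{il}^2\lesssim a_0$. Write
$$NY_i^*/N_y=m(X_i)+\xi_i,\qquad NZ_i^*/N_z=h(X_i)+\xi_i'.$$
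The pairs $(\xi_i,\xi_i')$ are independent and centred, with variances $O(N/N_y)$ and $O(N/N_z)$.

The off-diagonal part of $H(A)$ consists of a constant, two linear forms, and $\sum_{i\ne l}A_{il}\xi_i\xi_l'$. The linear forms have variance $O(a_0N/N_*)$. In the last sum, terms with different sets $\{i,l\}$ are orthogonal, so its variance is $O\{a_0N^2/(N_yN_z)\}$. This is also $O(a_0N/N_*)$, because $N_y\vee N_z\ge N/2$. The diagonal part, when present, has variance $O(a_0N/N_0)$ by the fourth-moment bounds.

*The case $\tau\ge1$.* By (2.3) and (A10), the conditional mean of $H(A)$ is $|S_1|^{-1}\sum_{i\in S_1}(mh)(X_i)+O(b^s)$. The entries of (2.4) are $O\{1/(N^2b^d)\}$, and they vanish unless both points lie in the same cell. Thus $a_0\lesssim1/N$, and the variance is $O(1/N_*)$. Finally, $b^s\lesssim(\log N)^{s/d}\psi$.

*The case $\tau<1$.* By (2.3), the conditional mean of $H(A)$ is
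$$\mathbb P_N(mh)+\Big[\mathbb P_NV_{12}-\sum_aw_a\frac{V_{12}(X_{i_a})+V_{12}(X_{l_a})}2\Big]-\frac12\sum_aw_a(u_a'^\top\mathbf m)(u_a''^\top\mathbf h).$$
By Lemma A.2, the weights belonging to a cube $\mathcal C$ of side $\ell$ have absolute sum $\lesssim\mathbb P_N(\mathcal C)\lesssim\ell^d$. Subtracting the Taylor polynomial of $V_{12}$ in each such cube shows that the bracket is $O(\ell^\gamma)$. By (A10), the last term is $O\{b^s(\delta/b)^{\bar s}\}$.

Different pairs lie in different cells, and $\ell^d\ge1/N$. Hence $a_0\lesssim\ell^d$, and the variance is $O(N\ell^d/N_0)$. Up to a power of $\log N$, these three errors sum to
$$N^{-s/d}\tau^{\bar s}+(N\tau^d)^{-\gamma/d}+(N_0\tau^d)^{-1/2}.$$
The first term dominates the second because $\tau\ge\tau_1$, and the third because $\tau\ge\tau_2$. It equals $\psi$ by (2.2).

In both cases, the empirical average of $mh$ has expected error $O(N^{-1/2})$. The product of the two sample means estimates $E(Y)E(Z)$ with expected error $O(N_*^{-1/2})$. The theorem follows. ∎

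### Proof of Theorem 3.1

The proof of Theorem 2.2 used the assumption $T_y\vee T_z=1$ only to obtain $N_y\vee N_z\gtrsim N$. Under Condition 3.2, it therefore applies to $(Y,Y)$ with both indicators equal to $T_y$. The three sample sizes then all equal $N_y\asymp N$. It applies to $(Z,Z)$ in the same way. This gives the upper bounds for $G_{11}$ and $G_{22}$. Since $I$ is bounded and the denominators are at least $g_0$,
$$|\hat\rho-\rho|\lesssim|\hat I-I|+|\hat G_{11}-G_{11}|+|\hat G_{22}-G_{22}|,$$
which gives the upper bound for $\rho$.

For the lower bounds, apply Proposition A.1 to the Gaussian family with $(j,k,\gamma')$ equal to $(1,2,\gamma)$, $(1,1,\gamma_1)$ and $(2,2,\gamma_2)$. In each case $V=\mathrm{Id}+v\Gamma$. Its $(j,k)$ entry has the required smoothness, and the entries other than $V_{jk}=V_{kj}$ are constant. All the conditions of the theorem therefore hold. ∎

### Proof of Theorem 4.1

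For (a), the upper bound is Theorem 2.2. The lower bound is Proposition A.1 for the binary family with $(j,k)=(1,2)$.

For (b), Condition 3.1 holds with $\gamma_1=\gamma_2=0$, and $\psi_\rho\le3N^{-2(\alpha\wedge\beta)/d}$. Theorem 3.1 gives the upper bound. For the lower bound, apply Proposition A.1 to the binary family, with $j=k$ the index of the less smooth genetic value. Here $V_{12}=0$, so Condition 2.3 holds for every $\gamma$. Also $N'=0$, so $\psi=N^{-2(\alpha\wedge\beta)/d}$. ∎
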